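\documentclass[11pt]{article}
\usepackage[a4paper, body={16cm,23.7cm}]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Do}{\mathcal{D}^{\circ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Redistribution with Needs:\\ Linearity from Equal Treatment and Betweenness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero (2024) characterize the linear combinations of \textit{laissez faire}, \textit{full redistribution} and \textit{need-adjusted full redistribution} by equal treatment of equals, continuity and additivity. We obtain the same family after replacing the last two axioms by one of their ordinal consequences, \textit{betweenness}: an agent's award in an average of two problems lies between her awards in those problems. The result extends to several needs and to every convex set of types with non-empty interior. It always holds at interior problems, and it holds at all problems if incomes are unbounded or the rule is continuous. We also let the two axioms fail by $\eps$. With unrestricted incomes and non-negative needs, the rule is then within $2\eps$ of the family. With bounded types and a given bound on awards, the worst-case distance on a compact region of interior problems is of exact order $\sqrt{\eps}$.
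\end{abstract}

\noindent\textbf{JEL numbers}: D63, H20.\\
\textbf{Keywords}: redistribution, needs, betweenness, additivity, linear taxation.

\section{Introduction}

A flat tax combined with a need-based transfer is one of the simplest ways to redistribute income. Mart\'{\i}nez and Moreno-Ternero (2024) gave it an axiomatic foundation. In their model, each agent has an income and a need, and a rule divides aggregate income among the agents. Their main theorem says that \textit{equal treatment of equals}, \textit{continuity} and \textit{additivity} characterize the linear combinations, with weights adding up to one, of laissez faire, full redistribution and need-adjusted full redistribution.

Additivity and continuity make a rule linear before impartiality plays any role. That theorem thus identifies the impartial rules among the linear ones, and leaves open why a rule should be linear. We address this question with a weaker axiom, \textit{betweenness}. Suppose that the tax authority uses a weighted average of the data of two years. The axiom asks that nobody then receive more than in her better year, or less than in her worse year. It only involves comparisons of an agent's own awards, and it never adds them up.

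Our main result (Theorem \ref{main}) is that, in the model just described, equal treatment of equals and betweenness characterize the same family. No regularity condition is needed. The result also covers any number of needs and any convex set of types with non-empty interior. For instance, incomes may be required to be non-negative, to cover needs, or to stay below a ceiling. When incomes are bounded, a rule may depart from the family on the boundary of the domain, but nowhere else, and continuity excludes this.

We then examine the two axioms in three ways.

First, we show that neither of the two inequalities in betweenness is sufficient by itself, and that the exception on the boundary does occur (Proposition \ref{tight}).

Second, we require equal treatment only when \emph{all} agents are identical (Theorem \ref{weak}). With unrestricted incomes, betweenness is then still equivalent to additivity and continuity. With bounded incomes and at least three agents, non-linear rules appear, given by the roots of a cubic equation.

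Third, we allow both axioms to fail by an amount $\eps$, as happens when payments are rounded (Theorem \ref{robust}). On the original domain, the rule is within $2\eps$ of the family, whatever the number of agents. On bounded domains, for rules with bounded awards and away from the boundary, the distance is $O(\sqrt{\eps})$, and this order cannot be improved.

Additivity has been avoided before by other means. In the model without needs, flat taxes have been derived from immunity to reallocations within coalitions (Ju et al., 2007) and from monotonicity axioms (Casajus, 2015; Yokote and Casajus, 2017). With needs, the closest work is Mart\'{\i}nez and Moreno-Ternero (2025). They combine homogeneity, continuity and equal treatment of equals with \textit{no advantageous transfer}, and obtain a larger family, whose coefficients are arbitrary continuous functions of the ratio of aggregate income to aggregate need. We assume no invariance to reallocations, no homogeneity and no direction of monotonicity, and we obtain constant coefficients.

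Two of our ingredients come from other fields. Betweenness is borrowed from the theory of choice under risk (Chew, 1983; Dekel, 1986), where it is well known to make indifference sets flat without making them parallel.\footnote{A decision-theoretic approach to solutions of cooperative games is taken by Nakada (2024).} In our setting the awards must also add up to aggregate income. This places us in the situation of the converse of Abel's theorem in web geometry (Griffiths, 1976; Wood, 1984; Pereira and Pirio, 2015), from which we adapt a classical computation. All the steps are proved here, as our rules need not even be continuous.

Section 2 sets up the model. Section 3 contains the characterizations, and Section 4 their approximate versions. Section 5 offers some final remarks. The proofs are in the Appendix.

\section{The model}

We fix a set of \textbf{agents} $N=\{1,\dots,n\}$, with $n\ge2$, and an integer $k\ge0$. The \textbf{type} of agent $i$ is $x_i=(y_i,z_i)\in\R\times\R^k$, where $y_i$ is her \textbf{income} and $z_i$ is her vector of \textbf{needs}. Types belong to a set $T\subseteq\R^{1+k}$, which is assumed throughout to be convex with non-empty interior. We write $J$ for the open interval formed by the incomes of the types in the interior of $T$, and say that incomes are \textbf{bounded} if $J$ is bounded. The \textbf{standard domain} is given by $T=\R\times\R^k_+$. For $k=1$, it is the domain of Mart\'{\i}nez and Moreno-Ternero (2024).

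A \textbf{problem} is a profile $p=(x_1,\dots,x_n)\in\D\equiv T^N$. We regard $\D$ as a subset of $V\equiv(\R^{1+k})^N$, and denote its interior by $\Do$. For $p\in V$, let $Y$ be the aggregate income, $m(p)=Y/n$ the mean income, and $\bar x$ the mean type. A profile is \textbf{uniform} if $x_1=\dots=x_n$. A \textbf{rule} is a map $R:\D\to\R^N$ with $\sum_{i\in N}R_i(p)=Y$ for each $p\in\D$. We call $R_i(p)$ the \textbf{award} of agent $i$.

We use two impartiality axioms. The first implies the second.

\medskip
\textbf{Equal treatment of equals}. For each $p\in\D$ and $i,j\in N$, if $x_i=x_j$ then $R_i(p)=R_j(p)$.

\textbf{Weak equal treatment}. For each uniform $p\in\D$ and each $i\in N$, $R_i(p)=m(p)$.
\medskip

\textbf{Continuity} means that $R$ is continuous on $\D$. On the standard domain, \textbf{additivity} means that $R(p+q)=R(p)+R(q)$ for all $p,q\in\D$. We replace them with the following axiom.

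\medskip
\textbf{Betweenness}. For each pair $p,q\in\D$, each $\theta\in[0,1]$ and each $i\in N$,
$$
\min\{R_i(p),R_i(q)\}\le R_i(\theta p+(1-\theta)q)\le\max\{R_i(p),R_i(q)\}.
$$

Equivalently, each award is monotone, in one direction or the other, along each segment of problems. A still weaker axiom only applies to equal awards and equal weights.

\medskip
\textbf{Midpoint invariance}. For each pair $p,q\in\D$ and each $i\in N$, if $R_i(p)=R_i(q)$ then $R_i\left(\frac{p+q}{2}\right)=R_i(p)$.
\medskip

Additivity implies midpoint invariance, as it gives $2R(\frac{p+q}{2})=R(p)+R(q)$. Midpoint invariance and continuity imply betweenness.\footnote{On a segment, the level sets of $R_i$ are closed and contain the midpoint of any two of their points, so they are intervals. If $R_i$ were larger (or smaller) at an inner point than at both ends, some intermediate level would be attained on both sides of that point but not at it.} In contrast, betweenness implies neither additivity nor continuity. For an example, give $-\lfloor Y\rfloor$ to agent $1$, give $Y+\lfloor Y\rfloor$ to agent $2$, and give zero to the others.

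Finally, we introduce the rules to be characterized.

\medskip
\textbf{Flat rules} ($L^b$). Given $b\in\R^{1+k}$, for each profile $p$ and each $i\in N$,
$$
L^b_i(p)=\frac{Y}{n}+b\cdot(x_i-\bar x).
$$

For $k=1$, the vectors $b=(1,0)$, $(0,0)$ and $(0,1)$ give laissez faire ($R^L$), full redistribution ($R^F$) and need-adjusted full redistribution ($R^A$). More generally,
$$
L^b=\lambda_1R^L+\lambda_2R^F+(1-\lambda_1-\lambda_2)R^A\qquad\text{for } b=(\lambda_1,\,1-\lambda_1-\lambda_2).
$$

\section{Characterization results}

Our main result is the following.

\begin{theorem}\label{main}
If a rule satisfies equal treatment of equals and betweenness, then it coincides with a flat rule on $\Do$. Moreover:
\begin{itemize}
\item[(a)] If incomes are unbounded, or $T$ is open, a rule satisfies equal treatment of equals and betweenness if and only if it is a flat rule.
\item[(b)] For each $T$, a rule satisfies equal treatment of equals, betweenness and continuity if and only if it is a flat rule.
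\end{itemize}
\end{theorem}

Part (a) applies to the standard domain. As additivity and continuity imply betweenness, it contains Theorem 1 of Mart\'{\i}nez and Moreno-Ternero (2024). It also applies when incomes must be non-negative, or must cover needs. If continuity is retained, part (b) shows that very little of additivity is required.

\begin{corollary}
For each $T$, a rule satisfies equal treatment of equals, continuity and midpoint invariance if and only if it is a flat rule.
\end{corollary}

One inequality suffices in the case of additivity: since awards add up to $Y$, a superadditive rule is additive. The next result shows that betweenness is different in this respect. It also shows that continuity cannot be removed from part (b).

\begin{proposition}\label{tight}
The following statements hold:
\begin{itemize}
\item[(a)] On the standard domain, for each of the two inequalities in betweenness, there is a continuous rule that satisfies this inequality and equal treatment of equals, and is not flat.
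\item[(b)] For $T=[0,1]^{1+k}$, there is a rule that satisfies equal treatment of equals and betweenness, and is not flat.
\end{itemize}
\end{proposition}

We now weaken impartiality. The outcome depends on whether incomes are bounded.

\begin{theorem}\label{weak}
The following statements hold:
\begin{itemize}
\item[(a)] Let incomes be unbounded, and let $R$ satisfy weak equal treatment and betweenness. Then there is a linear map $A:V\to\R^N$ such that $R_i(p)=A_ip$ whenever $p\in\Do$ and $R_i(p)\in J$. If $J=\R$, then $R=A$ on $\D$.
\item[(b)] Let incomes be bounded and $n\ge3$. Then there is a continuous rule that satisfies weak equal treatment and betweenness, and is not affine on any neighborhood of a uniform interior problem.
\end{itemize}
\end{theorem}

In particular, among the rules on the standard domain that leave a society of identical agents untouched, betweenness is equivalent to the conjunction of additivity and continuity. The restriction $n\ge3$ in part (b) is necessary, because the two impartiality axioms coincide for $n=2$.

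\section{Robustness}

Following the question that Hyers (1941) answered for additive functions, we ask whether a rule that almost satisfies our axioms is almost flat.

Let $\eps\ge0$. A rule satisfies \textbf{$\eps$-betweenness} if neither inequality in betweenness ever fails by more than $\eps$. It is \textbf{$\eps$-admissible} if, in addition, $|R_i(p)-R_j(p)|\le\eps$ whenever $x_i=x_j$. For $K\subseteq\D$, we write
$$\|R-R'\|_K=\sup_{p\in K}\max_{i\in N}|R_i(p)-R'_i(p)|.$$

\begin{theorem}\label{robust}
The following statements hold:
\begin{itemize}
\item[(a)] On the standard domain, for each $\eps$-admissible rule $R$ there is $b$ such that $\|R-L^b\|_{\D}\le2\eps$. If $R$ satisfies equal treatment of equals, the bound improves to $\eps$, which is then best possible.
\item[(b)] Let $T$ be bounded, $K\subset\Do$ compact, and $M>0$. There is a constant $C=C(n,T,K,M)$ such that, for each $\eps\ge0$ and each $\eps$-admissible rule $R$ with $\|R-L^0\|_{\D}\le M$, there is $b$ with
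$$\|R-L^b\|_K\le C\sqrt{\eps}.$$
\item[(c)] In the setting of (b), let $K$ have non-empty interior. There is $c>0$ such that, for each sufficiently small $\eps>0$, some continuous rule $R$ with $\|R-L^0\|_{\D}\le M$ satisfies equal treatment of equals and $\eps$-betweenness, and yet $\|R-L^b\|_K\ge c\sqrt{\eps}$ for each $b$.
\end{itemize}
\end{theorem}

The rule behind part (c) stays close to full redistribution and lets the tax rate drift with mean income. A drift of size $\sigma$ moves the rule away from the flat rules by an amount of order $\sigma$, but it violates betweenness by only $O(\sigma^2)$. Part (b) says that no rule in the class behaves worse.

\section{Discussion}

Under a flat rule with $b=(b_0,b_z)$, agent $i$ pays the tax $(1-b_0)(y_i-Y/n)-b_z\cdot(z_i-\bar z)$, where $\bar z$ is the mean vector of needs. There is one marginal rate for income and one for each need. Theorem \ref{main} can therefore be read as a statement about all other tax systems. If a continuous, budget-balanced system treats equals equally and is not of this form, then there are two years and an agent who would receive the same amount in each, but a different amount if their data were averaged. This applies, in particular, to systems with progressive marginal rates.

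On the standard domain, our two axioms imply additivity. Hence betweenness can replace additivity in any characterization of a subfamily of flat rules that also uses equal treatment of equals, such as Theorem 2 of Mart\'{\i}nez and Moreno-Ternero (2024).

Two questions remain open. The constant in Theorem \ref{robust}(b) comes from a compactness argument, and we do not know whether it can be made independent of $n$. Also, Theorem \ref{weak}(b) exhibits non-linear rules but does not describe all of them.

\section*{Appendix}

We endow $V$ with the maximum norm $|\cdot|$. Let $e\in V$ be the uniform profile with unit incomes and zero needs. For $w\in\R^{1+k}$, let $w^{(j)}\in V$ have $w$ in position $j$ and zero elsewhere. We regard $L^b$ as a linear map on $V$.

\subsection*{Four lemmas}

The first lemma is the computation behind Theorem 1 of Mart\'{\i}nez and Moreno-Ternero (2024).

\begin{lemma}\label{linear}
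Let $A:V\to\R^N$ be linear. Suppose that $\sum_iA_i=nm$, and that $A_iv=A_jv$ whenever $v_i=v_j$. Then $A=L^b$ for some $b$.
\end{lemma}

\begin{proof}
The number $A_iw^{(j)}$ is the same for all $i\ne j$. Define $b_j$ by $b_j\cdot w=(A_j-A_i)w^{(j)}$, for $i\ne j$. Then $0=(A_j-A_i)(w^{(j)}+w^{(i)})=(b_j-b_i)\cdot w$, so all the $b_j$ equal some $b$. At each $w^{(j)}$, the coordinates of $A$ and of $L^b$ have the same sum and the same differences. These profiles span $V$.
\end{proof}

The second lemma is a counterpart of the implicit representation of Dekel (1986). Budget balance takes the place of his continuity assumption.

\begin{lemma}\label{planes}
Let $R$ satisfy weak equal treatment and betweenness. For each $i\in N$ there are linear functionals $a_i(t)$ on $V$, depending continuously on $t\in J$ and equal to $m$ on uniform profiles, such that
\begin{equation}\label{sign}
\operatorname{sign}\,(R_i(p)-t)=\operatorname{sign}\,(a_i(t)p-t)\qquad\text{for all } p\in\Do,\ t\in J.
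\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Fix $i$. For $t\in J$, the sets $\{p\in\Do:R_i(p)>t\}$ and $\{p\in\Do:R_i(p)\le t\}$ are non-empty, convex and disjoint. So there is a non-constant affine function $h_t$ on $V$ that is non-negative on the first and non-positive on the second. For $p\in\Do$,
\begin{equation}\label{sep}
h_t(p)>0\ \Rightarrow\ R_i(p)>t,\qquad h_t(p)<0\ \Rightarrow\ R_i(p)\le t.
\end{equation}
By weak equal treatment, $h_t$ vanishes at the uniform interior problems with income $t$, and $h_t=c_t(m-t)$ on all uniform profiles, for some $c_t\ge0$.

If $t<s$, then (\ref{sep}) excludes any $p\in\Do$ with $h_t(p)<0<h_s(p)$. Hence, if $h_t$ and $h_s$ have a common zero in the open set $\Do$, they are positive multiples of each other.

Call $i$ \emph{singular} if $c_t=0$ for some $t$. In that case $H_i\equiv h_t$ is a non-zero linear functional that vanishes on uniform profiles. It has a common zero in $\Do$ with each $h_s$, so each $h_s$ is a positive multiple of it. Thus, on $\Do$,
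\begin{equation}\label{singular}
H_i(p)>0\ \Rightarrow\ R_i(p)\ge\sup J,\qquad H_i(p)<0\ \Rightarrow\ R_i(p)\le\inf J.
\end{equation}

\textbf{Step 2.} Let $i$ be non-singular. Normalize $c_t=1$, so that $h_t(p)=a_i(t)p-t$, with $a_i(t)$ linear and equal to $m$ on uniform profiles. For $s\ne t$, the functions $h_s$ and $h_t$ are not proportional, and so they have no common zero in $\Do$. If $q\in\Do$ and $h_t(q)=0$, then $h_s(q)$ has the sign of $t-s$, since otherwise a small perturbation of $q$ would contradict (\ref{sep}). Letting $s$ tend to $t$ from both sides in (\ref{sep}), we get $R_i(q)=t$.

Fix $t$ and a uniform $o\in\Do$ with $m(o)=t$. There is $\rho>0$ such that $q=o+v-(a_i(t)v)e\in\Do$ whenever $|v|\le\rho$. We have $h_t(q)=0$ and $h_s(q)=t-s+(a_i(s)-a_i(t))v$. Using both $v$ and $-v$, we obtain $|(a_i(s)-a_i(t))v|\le|s-t|$. Hence $a_i$ is continuous at $t$.

Consequently, $h_t(p)<0$ implies $h_s(p)<0$ for some $s<t$, and thus $R_i(p)<t$. This proves (\ref{sign}) for $i$. Applying (\ref{sign}) at levels slightly above and below $m(o)$, we also see that $R_i$ is continuous at each uniform $o\in\Do$.

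\textbf{Step 3.} It remains to show that the set $S$ of singular agents is empty. Choose $v\in V$ with $H_i(v)\ne0$ for all $i\in S$. For uniform $o\in\Do$, the function $s\mapsto R_i(o+sv)$ is monotone around $0$, so it has a finite limit $r_i(o)$ as $s\downarrow0$.

Let $i\in S$ with $H_i(v)>0$, let $o,o'\in\Do$ be uniform, and fix a small $s>0$. For small $\theta>0$, the uniform profile $o''=(o'-\theta o)/(1-\theta)$ is in $\Do$, and
$$o'+\theta sv=\theta(o+sv)+(1-\theta)o''.$$
By (\ref{singular}), $R_i(o+sv)\ge\sup J>R_i(o'')$. Betweenness gives $R_i(o'+\theta sv)\le R_i(o+sv)$. Letting $\theta\downarrow0$ and then $s\downarrow0$, we get $r_i(o')\le r_i(o)$. Thus $r_i$ is constant. The case $H_i(v)<0$ is symmetric.

For $i\notin S$, Step 2 gives $r_i(o)=m(o)$. Budget balance then yields $|S|\,m(o)=\sum_{i\in S}r_i$ for each uniform $o\in\Do$. The right-hand side does not depend on $o$, so $S=\emptyset$.
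\end{proof}

The third lemma is a version, for continuous functions, of the power-sum computation used to prove the converse of Abel's theorem (e.g., Wood, 1984).

\begin{lemma}\label{powers}
In the setting of Lemma \ref{planes}, let $v\in V$ with $m(v)=0$, and put $\beta_i(t)=a_i(t)v$. Then $\sum_i\beta_i=0$ and, for each integer $r\ge2$, $\sum_i\beta_i^r$ is a polynomial on $J$ of degree at most $r-2$.
\end{lemma}

\begin{proof}
It suffices to argue near a given $t_0\in J$. Let $o\in\Do$ be uniform with $m(o)=t_0$, and put $o_s=o+(s-t_0)e$. Choose a compact interval $I$ around $t_0$ such that $o_s+uv\in\Do$ for $s\in I$ and small $|u|$. Let $\varphi$ be a smooth function with compact support in the interior of $I$.

By (\ref{sign}), for $s,t\in I$ we have $R_i(o_s+uv)>t$ if and only if $s>t-u\beta_i(t)$. For small $|u|$ and $s$ in the support of $\varphi$, it follows that $R_i(o_s+uv)\in I$ and
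$$
R_i(o_s+uv)-s=\int_I\left(\mathbf{1}_{\{s>t-u\beta_i(t)\}}-\mathbf{1}_{\{s>t\}}\right)dt.
$$
The left-hand sides add up to zero over $i$. Multiplying by $\varphi(s)$ and integrating, we obtain
$$
\sum_{i\in N}\int_I\int_{t-u\beta_i(t)}^{t}\varphi(s)\,ds\,dt=0
$$
for all small $|u|$. As the $\beta_i$ are bounded on $I$, we may differentiate $r\ge1$ times at $u=0$. This gives
$$\int_I\varphi^{(r-1)}(t)\sum_{i\in N}\beta_i(t)^r\,dt=0.$$
So the distributional derivative of order $r-1$ of the continuous function $\sum_i\beta_i^r$ vanishes in the interior of $I$.
\end{proof}

The last lemma carries information from the uniform problems to all interior problems. We state it for sequences, so that it serves for Theorems \ref{main} and \ref{robust}.

\begin{lemma}\label{spread}
For $\nu=1,2,\dots$, let $R^\nu$ be a rule satisfying $\eta_\nu$-betweenness, where $0\le\eta_\nu\to0$, and let $b^\nu\to b$. Say that $i$ is \emph{settled} at $p\in\Do$ if there are an open neighborhood $U\subseteq\Do$ of $p$ and a constant $C$ such that $|R^\nu_i-L^{b^\nu}_i|\le C\eta_\nu$ on $U$ for all large $\nu$. If all agents are settled at each uniform interior problem, then they are settled at each interior problem.
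\end{lemma}

\begin{proof}
We first claim that, if $i$ is settled at $p$, and $q\in\Do$ satisfies $L^b_i(q)=L^b_i(p)$, then $i$ is settled at $q$. Take $U$ and $C$ as in the definition, write $\ell=L^{b^\nu}_i$, and fix $\theta\in(0,1)$ with $p+\theta(q-p)\in U$. Put
$$
r=p+(\ell(q')-\ell(p)-\gamma)e,\qquad r'=(1-\theta)r+\theta q'.
$$
Both points are in $U$ if $q'$ lies in a fixed small neighborhood of $q$, $\gamma>0$ is below a fixed small bound, and $\nu$ is large. We have $\ell(r)=\ell(q')-\gamma$ and $\ell(r')=\ell(r)+\theta\gamma$. If $\theta\gamma>(2C+1)\eta_\nu$, then $R^\nu_i(r')>R^\nu_i(r)+\eta_\nu$. So $\eta_\nu$-betweenness forces
$$
R^\nu_i(q')\ge R^\nu_i(r')-\eta_\nu\ge\ell(q')-\gamma-(C+1)\eta_\nu.
$$
Let $\gamma$ decrease to $(2C+1)\eta_\nu/\theta$. The upper bound is symmetric, and the claim follows.

If $b=0$, then $L^b_i=m$ and the claim proves the lemma. Suppose $b\ne0$, and choose $\xi$ with $b\cdot\xi=1$. Given $\omega\in\R^N$ with mean $\bar\omega$, the profile $x_i=(\bar\omega,0)+(\omega_i-\bar\omega)\xi$ is mapped to $\omega$ by $L^b$. So $L^b:V\to\R^N$ is onto, and $P=L^b(\Do)$ is open and convex.

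Let $G_i$ be the set of values of $L^b_i$ at the problems where $i$ is settled. It is open and contains $J$. Let $I_i$ be its component containing $J$, and let $B=\prod_iI_i$. By the claim, it suffices to show that $P\subseteq B$.

Suppose not. As $P$ is connected and meets $B$, it contains a boundary point $\omega$ of $B$. Some $\omega_i$ is an endpoint of $I_i$. As $P$ is open, we may move the other coordinates so that $\omega_j\in I_j$ for all $j\ne i$. Take $p\in\Do$ with $L^b(p)=\omega$. Each $j\ne i$ is settled at $p$ by the claim, and so $i$ is settled there by budget balance. Thus $\omega_i\in G_i$, which is impossible for an endpoint of a component of an open set.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Flat rules clearly satisfy all the axioms. Conversely, let $R$ satisfy equal treatment of equals and betweenness, and take $a_i(t)$ from Lemma \ref{planes}.

Fix $t\in J$. As $a_i(t)e=1$, Lemma \ref{powers} gives $\sum_ia_i(t)=nm$. Let $v\in V$ be small, with $v_i=v_j$. Let $o\in\Do$ be uniform with $m(o)=t$, and put $q=o+v-(a_i(t)v)e$. By (\ref{sign}), $R_i(q)=t$. By equal treatment of equals, $R_j(q)=t$. Hence $a_j(t)q=t$, that is, $a_j(t)v=a_i(t)v$. By Lemma \ref{linear}, $a_i(t)=L^{b(t)}_i$ for all $i$ and some $b(t)$. The map $t\mapsto b(t)$ is continuous, since $b(t)\cdot w=(a_1(t)-a_2(t))w^{(1)}$.

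Now apply Lemma \ref{powers} with $r=2$ and $v=w^{(1)}-w^{(2)}$. It shows that $(b(t)\cdot w)^2$ is constant for each $w$. By continuity, $b(t)$ equals a constant $b$. By (\ref{sign}), $R_i(p)=L^b_i(p)$ whenever $p\in\Do$ and $L^b_i(p)\in J$. In particular, $R=L^b$ near each uniform interior problem. Lemma \ref{spread}, with $R^\nu=R$, $b^\nu=b$ and $\eta_\nu=0$, gives $R=L^b$ on $\Do$.

As $\Do$ is dense in $\D$, this proves (b). It also proves (a) when $T$ is open. Suppose that $J$ is unbounded above, and let $p\in\D$ and $i\in N$. Choose a uniform $q\in\Do$ with $m(q)>L^b_i(p)$. Each point $r$ of the open segment between $p$ and $q$ is interior, so $R_i(r)=L^b_i(r)<R_i(q)$. Betweenness gives $R_i(p)\le L^b_i(r)$. Letting $r\to p$, we get $R_i(p)\le L^b_i(p)$. Both sides add up to $Y$ over $i$, so equality holds for each $i$. The case in which $J$ is unbounded below is symmetric. \qed

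\subsection*{Proof of Proposition \ref{tight}}

(a) Let $\psi(s)=s+\max\{s,0\}$. Put $R_i(p)=\psi(y_i+\mu)$, where $\mu$ is the unique solution of $\sum_j\psi(y_j+\mu)=Y$. This rule is continuous and treats equals equally. Moreover,
$$
R_i(p)\ge t\iff\mu\ge\psi^{-1}(t)-y_i\iff\sum_{j\in N}\psi\left(y_j-y_i+\psi^{-1}(t)\right)\le Y.
$$
As $\psi$ is convex, the sets $\{R_i\ge t\}$ are convex, which is the first inequality in betweenness. Near a uniform problem, $R_1-R_2$ equals $y_1-y_2$ if the common income is negative, and $2(y_1-y_2)$ if it is positive. So $R$ is not flat. For the second inequality, use the concave function $\psi(s)=s+\min\{s,0\}$.

(b) Let $p^*$ have incomes $(1,0,\dots,0)$ and zero needs. Put $R(p^*)=(n,-1,\dots,-1)$, and $R_i(p)=y_i$ for $p\ne p^*$. This rule treats equals equally and is not flat. The problem $p^*$ is an extreme point of $\D$, so it can only be an end of a segment. Relative to laissez faire, we have raised an award at a point where it was maximal, and lowered the others at a point where they were minimal. Hence all awards remain monotone along segments. \qed

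\subsection*{Proof of Theorem \ref{weak}}

(a) Let $m(v)=0$ and $\beta_i(t)=a_i(t)v$. By Lemma \ref{powers}, $\sum_i\beta_i^2$ is constant, so the $\beta_i$ are bounded. Each power sum $\sum_i\beta_i^r$ is then a bounded polynomial on an unbounded interval, and hence is constant. By Newton's identities, the polynomial $\prod_i(\xi-\beta_i(t))$ does not depend on $t$. Each $\beta_i$ is thus a continuous function with finitely many values, so it is constant.

As $a_i(t)e=1$, it follows that $a_i(t)$ equals a constant $A_i$, and $\sum_iA_i=nm$. The first assertion follows from (\ref{sign}). If $J=\R$, then $R=A$ on $\Do$, and the last paragraph of the proof of Theorem \ref{main}, with $A$ in place of $L^b$, extends this to $\D$.

(b) The functions $m$ and $u=y_1-y_2$ are bounded on $\D$. For a sufficiently small $\sigma>0$ and each $p\in\D$, the equation
\begin{equation}\label{cubic}
\xi^3-\xi=\sigma(m+\xi u)
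\end{equation}
has exactly one root in each of the intervals of radius $1/4$ around $-1$, $0$ and $1$. These roots $\xi_1,\xi_2,\xi_3$ are smooth in $(m,u)$ and add up to zero. Put $R_i=m+\xi_iu$ for $i\le3$, and $R_i=m$ for $i>3$. This is a continuous rule satisfying weak equal treatment.

Let $i\le3$ and $R_i(p)=R_i(q)$. We have $\sigma R_i=\xi_i^3-\xi_i$, and $\xi^3-\xi$ is injective on each of the three intervals. So $\xi_i(p)=\xi_i(q)$. For fixed $\xi$, equation (\ref{cubic}) is affine in the problem, so this number is also the $i$-th root at $(p+q)/2$. Thus $R$ satisfies midpoint invariance and, being continuous, betweenness. Finally, at $u=0$ we have $\partial R_2/\partial u=\xi_2$, where $\xi_2^3-\xi_2=\sigma m$. This derivative is not locally constant in $m$. \qed

\subsection*{Proof of Theorem \ref{robust}}

We begin with some facts about an $\eps$-admissible rule $R$. At uniform problems, $|R_i-m|\le\eps$. Put $\delta=\eps\dim V$ and $\Delta=\delta+\eps$. By Carath\'eodory's theorem and repeated use of $\eps$-betweenness, the award at a convex combination of finitely many problems is within $\delta$ of the interval spanned by the awards at those problems. Hence $\{R_i>t+\delta\}$ and $\{R_i<t-\delta\}$ have disjoint convex hulls. If both sets are non-empty, there is a non-constant affine function $h_t$ that is non-negative on the first and non-positive on the second. Thus, for $p\in\D$,
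\begin{equation}\label{asep}
h_t(p)>0\ \Rightarrow\ R_i(p)\ge t-\delta,\qquad h_t(p)<0\ \Rightarrow\ R_i(p)\le t+\delta.
\end{equation}

\textbf{Part (a).} Fix $i$. The function $h_t$ exists for each real $t$. At uniform problems, it is non-negative if the income exceeds $t+\Delta$, and non-positive if the income is below $t-\Delta$, however large the needs. So $h_t$ is unchanged when we add a uniform profile with zero income. Each element of $V$ can be moved into $\D$ in this way. Hence, if $s>t+2\delta$, (\ref{asep}) excludes any $p\in V$ with $h_t(p)<0<h_s(p)$. The linear parts of $h_s$ and $h_t$ are then positive multiples of each other. After rescaling, all the $h_t$ therefore have the same linear part $A_i$, and $A_ie\ge0$.

If $A_ie=0$, each $h_t$ is constant on uniform profiles, and so it vanishes there. Then $h_t=A_i$ for all $t$, and a problem with $A_ip>0$ has $R_i(p)\ge t-\delta$ for all $t$, which is absurd. So we may normalize $A_ie=1$. Then $h_t=A_i-t^*$ for some $t^*$ with $|t^*-t|\le\Delta$, and (\ref{asep}) gives $|R_i-A_i|\le\Delta+\delta$ on $\D$.

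It follows that $\sum_iA_i-nm$ is bounded on the cone $\D$, and $A_i-A_j$ is bounded on the cone $\{p\in\D:x_i=x_j\}$. Each of these functionals vanishes on the span of the corresponding cone. By Lemma \ref{linear}, $A=L^b$ for some $b$.

Let now $p\in\D$ and $t<L^b_i(p)$. For $\tau\ge1$, the profile $q_\tau=te+\tau(p-te)$ is in $\D$, and $p$ lies between $te$ and $q_\tau$. As $R_i-L^b_i$ is bounded, $R_i(q_\tau)\to+\infty$ when $\tau\to\infty$. Therefore
$$R_i(p)\ge R_i(te)-\eps\ge t-2\eps.$$
Let $t\uparrow L^b_i(p)$. The upper bound is symmetric. Under equal treatment of equals, $R_i(te)=t$ and the bound becomes $\eps$.

To see that the latter is best possible, modify $L^0$ at one problem with pairwise distinct types, by transferring $\eps$ between two agents. The resulting rule satisfies equal treatment of equals and $\eps$-betweenness. Its distance to $L^0$ is $\eps$, and its distance to any other flat rule is infinite.

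\medskip
\textbf{Part (b).} Suppose that the statement fails. Then there are $\eps_\nu$-admissible rules $R^\nu$ with $\|R^\nu-L^0\|_{\D}\le M$ and
\begin{equation}\label{contra}
\|R^\nu-L^{b}\|_K>\nu\sqrt{\eps_\nu}\qquad\text{for all } b.
\end{equation}
Taking $b=0$ shows that $\eps_\nu\to0$. By Theorem \ref{main}, $\eps_\nu>0$.

\textbf{Step 1: a flat limit.} By Tychonoff's theorem, $(R^\nu)$ has a cluster point for pointwise convergence. This point is a rule satisfying equal treatment of equals and betweenness, so it equals some $L^b$ on $\Do$. Pass to a subsequence that converges to $L^b$ on a countable dense set $Q\subset\Do$. Each interior problem lies in the interior of arbitrarily small simplices with vertices in $Q$. On such a simplex, $R^\nu_i$ is within $\eps_\nu\dim V$ of the interval spanned by its values at the vertices. Hence $R^\nu\to L^b$ uniformly on compact subsets of $\Do$.

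Fix a uniform $o\in\Do$, and put $t_0=m(o)$ and $o_t=o+(t-t_0)e$. Let $U_r$ be the closed ball of radius $r$ around $o$, and let $I_r=[t_0-r,t_0+r]$. Choose $\rho>0$ with $U_{5\rho}\subset\Do$. We now take $\nu$ large and mostly omit it from the notation. The constants in $O(\cdot)$ do not depend on $\nu$, or on the variables $t$, $p$ and $u$ below.

\textbf{Step 2: approximate level sets.} We construct, for $i\in N$ and $t\in I_\rho$, uniformly bounded linear functionals $a_i(t)$, equal to $m$ on uniform profiles, such that, for $p\in U_\rho$,
\begin{equation}\label{equiv}
R_i(p)=t+O(\eps)\iff a_i(t)p=t+O(\eps).
\end{equation}
That is, a bound $C'\eps$ on either error yields a bound $C''\eps$ on the other.

Take $h_t$ as in (\ref{asep}), with linear part $h'$. By Step 1, there is a fixed $\rho'\in(0,\rho]$ such that $R_i(o_t+\rho e+v)>t+\delta$ and $R_i(o_t-\rho e-v)<t-\delta$ whenever $|v|\le\rho'$. Subtracting the values of $h_t$ at these two points, we get $\rho h'(e)+h'(v)\ge0$ for all such $v$. So we may normalize $h'(e)=1$, and then $\|h'\|\le\rho/\rho'$.

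If $q\in U_{5\rho}$ is uniform, then $|h_t(q)-(m(q)-t)|\le\Delta$. To see this, move $q$ along $e$ to incomes just above $t+\Delta$ and just below $t-\Delta$, where the sign of $h_t$ is known. Define $a_i(t)p=m(p)+h'(p-\bar p)$, where $\bar p=(\bar x,\dots,\bar x)$. Then $|h_t(p)-(a_i(t)p-t)|\le\Delta$ on $U_{5\rho}$. By (\ref{asep}), for $q\in U_{5\rho}$,
\begin{equation}\label{aasep}
a_i(t)q>t+\Delta\ \Rightarrow\ R_i(q)\ge t-\Delta,\qquad a_i(t)q<t-\Delta\ \Rightarrow\ R_i(q)\le t+\Delta.
\end{equation}

Let $p\in U_\rho$, $\gamma=a_i(t)p-t$ and $0<s\le\rho$.

Suppose first that $s>2|\gamma|+\Delta$. The point $q=2p-o_{t-s}\in U_{5\rho}$ has $a_i(t)q-t=2\gamma+s>\Delta$, so $R_i(q)\ge t-s$ by (\ref{aasep}). As $p$ is the midpoint of $q$ and $o_{t-s}$, we get $R_i(p)\ge t-s-2\eps$. Symmetrically, $R_i(p)\le t+s+2\eps$.

Suppose instead that $s>|R_i(p)-t|+\Delta+2\eps$, and let $q=2o_{t+s}-p\in U_{5\rho}$. At the midpoint of $p$ and $q$ we have $R_i(o_{t+s})\ge t+s-\eps>R_i(p)+\eps$. So $\eps$-betweenness forces $R_i(q)\ge t+s-2\eps>t+\Delta$. By (\ref{aasep}), $a_i(t)q-t=2s-\gamma\ge-\Delta$. Thus $\gamma\le2s+\Delta$ and, symmetrically, $\gamma\ge-2s-\Delta$.

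These two estimates, with $s$ of order $\eps$, prove (\ref{equiv}).

\textbf{Step 3: the level sets are almost parallel.} We show that
\begin{equation}\label{parallel}
\|a_i(t)-a_i(t_0)\|=O(\sqrt{\eps})\qquad\text{for } i\in N,\ t\in I_{\rho/4}.
\end{equation}
Fix two agents $j\ne l$. Let $v\in V$ have $w$ in position $j$ and $-w/(n-1)$ in all other positions, so that $m(v)=0$. Put
$$
f(t)=\frac{n}{n-1}\,a_j(t)v,\qquad g(t)=-n\,a_l(t)v.
$$
Rescale $w$, independently of $\nu$, so that $|v|$, $|f|$ and $|g|$ are at most $\rho/20$.

Let $t\in I_{\rho/2}$ and $u\in[1,3]$. Put $\mu=t-u\,a_j(t)v$ and $p=o_\mu+uv\in U_\rho$. Then $a_j(t)p=t$, so $R_j(p)=t+O(\eps)$. The other agents all have the same type. By budget balance,
$$
R_l(p)=\frac{n\mu-t}{n-1}+O(\eps)=t'+O(\eps),\qquad\text{where } t'=t-uf(t)\in I_\rho.
$$
By (\ref{equiv}), $\mu-ug(t')/n=t'+O(\eps)$. Since $t'-\mu=-uf(t)/n$, we obtain the first of the relations
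\begin{equation}\label{zigzag}
g(t-uf(t))=f(t)+O(\eps),\qquad f(t+ug(t))=g(t)+O(\eps).
\end{equation}
For the second, take instead $\mu=t+ug(t)/n$. Then $a_l(t)p=t$, so $R_l(p)=t+O(\eps)$ and $R_j(p)=t+ug(t)+O(\eps)$. Now apply (\ref{equiv}) to agent $j$ at the level $t+ug(t)$.

Let $t\in I_{\rho/4}$ with $|f(t)|\ge\sqrt{\eps}$, and put $t'=t-2f(t)\in I_{\rho/2}$. By (\ref{zigzag}), $g(t')=f(t)+O(\eps)$. As $u$ runs through $[1,3]$, the point $t'+ug(t')$ therefore covers an interval with center $t+O(\eps)$ and radius $|f(t)|+O(\eps)$. On this interval, $f=g(t')+O(\eps)=f(t)+O(\eps)$. So there is a constant $C_1$ such that
$$
t\in I_{\rho/4},\quad|f(t)|\ge\sqrt{\eps},\quad|s-t|\le\tfrac12\sqrt{\eps}\quad\Longrightarrow\quad|f(s)-f(t)|\le C_1\eps.
$$

Any two points of $I_{\rho/4}$ are joined within it by at most $2\rho/\sqrt{\eps}$ steps of length at most $\frac12\sqrt{\eps}$. Suppose that $|f(t)|>(1+2\rho C_1)\sqrt{\eps}$ at some $t\in I_{\rho/4}$. By induction, $|f|$ stays above $\sqrt{\eps}$ along each such chain starting at $t$, and $|f-f(t)|\le2\rho C_1\sqrt{\eps}$ on $I_{\rho/4}$. If there is no such $t$, then $f=O(\sqrt{\eps})$ on $I_{\rho/4}$. In both cases, $f-f(t_0)=O(\sqrt{\eps})$ there. The same argument applies to $g$, using the two relations in (\ref{zigzag}) in the opposite order.

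Thus $(a_i(t)-a_i(t_0))v=O(\sqrt{\eps})$ for each $i$. Finitely many such $v$, together with the uniform profiles, span $V$. This proves (\ref{parallel}).

\textbf{Step 4: conclusion.} By Step 1, there is a fixed open neighborhood $U\subset U_\rho$ of $o$ on which all awards belong to $I_{\rho/4}$. For $p\in U$, take $t=R_i(p)$ in (\ref{equiv}) and use (\ref{parallel}). We obtain $R_i(p)=a_i(t_0)p+O(\sqrt{\eps})$.

Hence the linear map $(a_i(t_0))_{i\in N}$ satisfies the hypotheses of Lemma \ref{linear} up to $O(\sqrt{\eps})$. These hypotheses form a fixed, finite and consistent system of linear equations, so the map is within $O(\sqrt{\eps})$ of a solution. That is, there are vectors $b^\nu(o)$ with $R^\nu=L^{b^\nu(o)}+O(\sqrt{\eps_\nu})$ on $U$.

If the neighborhoods of two uniform problems $o$ and $o'$ overlap, then $b^\nu(o)-b^\nu(o')=O(\sqrt{\eps_\nu})$. As the set of uniform interior problems is connected, a single sequence $b^\nu$ serves for all of them. By Step 1, $b^\nu\to b$. Lemma \ref{spread}, with $\eta_\nu=\sqrt{\eps_\nu}$, and the compactness of $K$ now give $\|R^\nu-L^{b^\nu}\|_K=O(\sqrt{\eps_\nu})$. This contradicts (\ref{contra}).

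\medskip
\textbf{Part (c).} Let $B$ bound the absolute value of incomes, put $u_i=y_i-m$, and define
$$R_i=m+\sigma m u_i,\qquad\sigma>0.$$
This is a continuous rule that treats equals equally, and $\|R-L^0\|_{\D}\le2B^2\sigma\le M$ for small $\sigma$.

Parametrize a segment of problems by $[0,1]$. The derivatives $\dot m$ and $\dot u_i$ are constant, with $|\dot m|\le2B$ and $|\dot u_i|\le4B$. The derivative of $R_i$ differs from $\dot m$ by at most $8B^2\sigma$. So $R_i$ is monotone on the segment if $|\dot m|\ge8B^2\sigma$. Otherwise, $R_i$ differs from its chord by at most $\sigma|\dot m\,\dot u_i|/4\le8B^3\sigma^2$. Hence $R$ satisfies $\eps$-betweenness when $\sigma=\sqrt{\eps/(8B^3)}$.

The set $K$ contains three problems $p-v$, $p$ and $p+v$, where $v$ only raises the income of agent $1$, by a fixed $s>0$. The second difference of $R_1$ at these problems is $2\sigma s^2(n-1)/n^2$, whereas that of $L^b_1$ is zero. Therefore $\|R-L^b\|_K\ge\sigma s^2(n-1)/(2n^2)$ for each $b$, which is a positive multiple of $\sqrt{\eps}$. \qed

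\end{document}
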